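\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nw}{\mathcal{N}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\textbf{How Many Machines Can a Distributed One-Step Estimator Use?\\
Sharp Thresholds in Logistic Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed one-step estimator of Huang and Huo averages $k$ local
M-estimators and then takes one Newton step on the pooled criterion. They
proved it efficient in fixed dimension when $k=O(\sqrt N)$, where $N$ is the
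total sample size. We determine how far this extends in well-specified logistic
regression with $d$ covariates. Suppose that $d=o(N/k)$ and that the estimators
are kept in a fixed ball. For every isotropic sub-Gaussian design and every
interior parameter satisfying a non-degeneracy condition, the one-step
estimator asymptotically matches the centralized mean squared error if and only
if $k=o((N/d)^{3/4})$. With a fixed number $t$ of Newton steps, the exact
exponent is $1-2^{-t-1}$. For Gaussian designs with $N=O(d^2)$ and
$k\to\infty$, we find an explicit constant $c_*$ such that the one-step
estimator has a smaller mean squared error than the centralized estimator below
$k=c_*\sqrt{N/d}$, and a larger one above it. Finally, we give Gaussian
examples, with $d$ proportional to $N/k$, in which the average points in nearly
the right direction and the Newton step reverses it.
\end{abstract}

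\section{Introduction}

Large data sets are commonly stored on many machines, and moving them to one
place can cost more than analyzing them. One then looks for an estimator that
needs few rounds of communication and is as accurate as the centralized
estimator. For a given method, the practical question is how finely the data
can be split before accuracy is lost. Throughout, $N$ observations with $d$
covariates are split among $k$ machines, each holding $n=N/k$ of them.

Huang and Huo \cite{HH} average the local M-estimators, send the average back
to the machines, and take one Newton step using the pooled gradient and
Hessian. For fixed $d$, they prove asymptotic efficiency when $k=O(\sqrt N)$,
and they give a mean squared error (MSE) bound of order $N^{-1}+k^4N^{-4}$.
Their paper leaves three questions.

First, what is the true limit on $k$? They read their simulations as evidence
that $k=O(\sqrt N)$ is necessary, while their MSE bound suggests $N^{3/4}$.
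They prove no lower bound and do not track the dimension, although their
logistic experiments with $d=20$ and $d=100$ behave very differently. Second,
in their Table~2 the one-step estimator has a slightly \emph{smaller} MSE than
the centralized estimator for $k=4,8,16,32$, and a larger one for $k=64,128$.
Is this a real effect? Third, they recommend the Newton step over plain
averaging. Can the step do serious harm?

We review the closest work. Zhang, Duchi and Wainwright \cite{ZDW} bound the
MSE of averaging by $O(N^{-1}+n^{-2})$. Rosenblatt and Nadler \cite{RN} derive
exact expansions for averaging, and Battey et al.\ \cite{Battey} give
sufficient conditions on $k$ for averaging in generalized linear models of
growing dimension. Zhou et al.\ \cite{Zhou} come nearest to our setting. They
prove efficiency of a distributed one-step estimator in generalized linear
models with diverging $d$, under sufficient conditions on $d$ and $k$. Jordan,
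Lee and Yang \cite{JLY}, Chen, Liu and Zhang \cite{CLZ}, and Fan, Guo and Wang
\cite{FGW} prove upper bounds for multi-round methods that avoid sending
Hessians. We know of no matching lower bound for the one-step estimator, and of
no result that identifies its threshold as a function of both $N$ and $d$.

Lower bounds of another kind are known. Arjevani and Shamir \cite{AS} and
Salehkaleybar, Sharifnassab and Golestani \cite{SSG} treat broad classes of
protocols on specially constructed losses. Our lower bounds concern Newton
updates only, but they hold separately at every distribution in a standard
model.

We answer the three questions for logistic regression. In the first two answers
the estimators are kept in a fixed ball, and $d=o(n)$.
\begin{enumerate}
\item For isotropic sub-Gaussian designs with a non-degenerate signal, the
one-step MSE has exact order $d/N+(d/n)^4$, and we identify the leading
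constants. The centralized MSE is attained if and only if
$k=o((N/d)^{3/4})$. There is no logarithmic gap and no further restriction on
$d$. The upper bound holds for a general class of smooth convex losses.
\item The effect in Table~2 of \cite{HH} has an exact counterpart for Gaussian
designs. If $k\to\infty$ and $N=O(d^2)$, the one-step estimator beats the
centralized one up to $k=c_*\sqrt{N/d}$ and loses to it afterwards. For the
sizes in that table, the formula puts the crossing at $k\approx47$.
\item For Gaussian designs, when $d/n$ tends to a constant slightly below the
separation threshold and $k$ is large and fixed, the one-step estimator is
close to a \emph{negative} multiple of the true parameter.
\end{enumerate}

The lower bound rests on a sign property. The third derivative of the logistic
risk, contracted with the true parameter, is a negative definite matrix. This
one matrix forces the local bias to have order $d/n$, and it forces a Newton
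step to square a small error in every direction, with no cancellation. To use
it for all $d=o(n)$, we extend the bias formula of Cox and Snell \cite{CS} to
that range by a leave-one-out argument in the tradition of \cite{BE,EK}.

Section~\ref{s:form} defines the estimators and Section~\ref{s:main} states the
results. Section~\ref{s:num} compares one of them with the experiment in
\cite{HH}, and Section~\ref{s:con} concludes. The main proofs are in the
appendix.

\section{Problem Formulation}\label{s:form}

\subsection{Notations}
The data are $N=nk$ i.i.d.\ copies of $(x,y)$, with $x\in\R^d$. Machine $i$
holds a set $S_i$ of $n$ of them. We minimize a loss $\ell(y,x^\top\theta)$, so
our criterion is the negative of the one in \cite{HH}. Put
\[
M_i(\theta)=\frac1n\sum_{(x,y)\in S_i}\ell(y,x^\top\theta),\qquad
M=\frac1k\sum_{i=1}^kM_i,\qquad M_0=\E M,\qquad \kappa=\frac dn .
\]
Gradients and Hessians are written $\dot M$ and $\ddot M$. The target
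$\theta_0$ minimizes $M_0$. Primes on $\ell$ are derivatives in its second
argument, taken at $(y,x^\top\theta_0)$ when no argument is shown. The norm
$\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a random
$W$ we write $\|W\|_p=(\E\|W\|^p)^{1/p}$.

\subsection{Simple Averaging and One-step Estimators}
Let $\theta_i$ and $\hat\theta$ minimize $M_i$ and $M$ over a ball $\Theta$,
with ties broken by smallest norm. Let $\Pi$ be the projection onto $\Theta$,
and let $^+$ denote the pseudo-inverse. Define
\[
\theta^{(0)}=\frac1k\sum_{i=1}^k\theta_i,\qquad
\theta^{(t+1)}=\Nw(\theta^{(t)}),\qquad
\Nw(\theta)=\Pi\bigl(\theta-\ddot M(\theta)^+\dot M(\theta)\bigr).
\]
Then $\theta^{(0)}$ is the simple averaging estimator and $\theta^{(1)}$ is the
one-step estimator. Each further step costs one more round. The pseudo-inverse
and the projection only ensure that the MSE is defined and finite. The MSE
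proof in \cite{HH} also treats $\theta^{(1)}$ as a point of $\Theta$.

\subsection{Leading Error Terms}
Let $A=\ddot M_0(\theta_0)$ and $\Sigma=A^{-1}\E[\ell'^2xx^\top]A^{-1}$. Define
\begin{equation}\label{e:bq}
b=A^{-1}\E\Bigl[\bigl(\ell'\ell''\,x^\top A^{-1}x
 -\tfrac12\ell'''\,x^\top\Sigma x\bigr)x\Bigr],\qquad
q(v)=\tfrac12A^{-1}\E\bigl[\ell'''(x^\top v)^2x\bigr].
\end{equation}
Here $b/n$ is the classical first-order bias of a local estimator, and $q$ is
the quadratic term in the error of Newton's method. We will compare the
iterates with the deterministic vectors
\[
r_0=b/n,\qquad r_{t+1}=q(r_t).
\]

\section{Main Results}\label{s:main}

\subsection{Assumptions}
The numbers $d,n,k$ and the law of $(x,y)$ may vary along a sequence. The
constants $D,K,\lambda,\tau$ below stay fixed, with $K\ge1$. Positive constants
$c,C$ may depend on them, on a moment order $p\ge2$, and on $t$. They never
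depend on $d,n,k$.

\begin{assumption}[parameter space]\label{a:par}
$\Theta=\{\theta:\|\theta\|\le D\}$ and $\|\theta_0\|\le D-1$.
\end{assumption}

\begin{assumption}[design]\label{a:des}
$\E xx^\top=I$, and $\E\exp\{(u^\top x)^2/K^2\}\le2$ for every unit vector $u$.
\end{assumption}

The coordinates of $x$ need not be independent or centered.

\begin{assumption}[smoothness and curvature]\label{a:loss}
The function $\ell(y,\cdot)$ is convex and $C^4$, and its first four
derivatives are bounded by $K$ in absolute value. Moreover, $M_0$ is finite and
$\ddot M_0(\theta)\succeq\lambda I$ on $\Theta$.
\end{assumption}

The lower bounds concern the following special case. Let
$\sigma(z)=1/(1+e^{-z})$.

\begin{assumption}[logistic model with non-degenerate signal]\label{a:log}
The response is binary with $\Pr(y=1\mid x)=\sigma(x^\top\theta_0)$, the loss
is $\ell(y,z)=\log(1+e^z)-yz$, and
$\E[(x^\top\theta_0)^2xx^\top]\succeq\tau I$.
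\end{assumption}

For the logistic loss, Assumption~\ref{a:loss} follows from the first two
assumptions. Indeed, for a unit $u$, $\theta\in\Theta$ and a large constant $R$,
\[
u^\top\ddot M_0(\theta)u\ge\sigma'(R)
\bigl(1-R^{-2}\E[(u^\top x)^2(\theta^\top x)^2]\bigr)\ge\sigma'(R)/2 .
\]
The non-degeneracy condition is mild. Suppose that the coordinates of $x$ are
independent and centered, with fourth moments at least $1+2\tau_0$, where
$0<\tau_0\le1$. Then $\operatorname{Var}(x^\top Bx)\ge2\tau_0\Tr B^2$ for
symmetric $B$. Taking $B=(\theta_0u^\top+u\theta_0^\top)/2$ gives the condition
with $\tau=\tau_0\|\theta_0\|^2$. We may take $\tau_0=1$ for Gaussian designs,
and $\tau_0=2/5$ for the standardized uniform design of \cite{HH}.

\subsection{Asymptotic Expansion and the Sharp Threshold}
Our first result locates the iterates relative to the centralized estimator.

\begin{theorem}\label{t:exp}
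Suppose that Assumptions~\ref{a:par}--\ref{a:loss} hold and that $\kappa\to0$.
Fix $t\ge0$ and $p\ge2$. Then $\|r_t\|\le C\kappa^{2^t}$, and
\begin{align}
\|\theta^{(t)}-\hat\theta-r_t\|_p
 &=o\bigl(\kappa^{2^t}+\sqrt{d/N}\bigr),\label{e:exp}\\
\E\|\theta^{(t)}-\theta_0\|^2
 &=\frac{\Tr\Sigma}N+\|r_t\|^2+o\Bigl(\frac dN+\kappa^{2^{t+1}}\Bigr).
 \label{e:mse}
\end{align}
The one-step estimator satisfies the finer bound
\begin{equation}\label{e:fine}
\|\theta^{(1)}-\hat\theta-r_1\|_p\le C\kappa^2\omega,\qquad
\omega=k^{-1/2}+\sqrt{\kappa\log(1/\kappa)} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{s:exp}. It also shows that, with probability
tending to one, the Hessians in these $t$ steps are invertible and the
projections are inactive. In logistic regression the term $r_t$ cannot
degenerate, which gives the matching lower bound.

\begin{theorem}\label{t:thr}
Suppose that Assumptions~\ref{a:par}, \ref{a:des} and \ref{a:log} hold and that
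$\kappa\to0$. Fix $t\ge0$. Then
$c\kappa^{2^t}\le\|r_t\|\le C\kappa^{2^t}$, and
\[
\frac{\E\|\theta^{(t)}-\theta_0\|^2}{\E\|\hat\theta-\theta_0\|^2}\to1
\quad\text{if and only if}\quad
k=o\Bigl((N/d)^{1-2^{-t-1}}\Bigr).
\]
The ratio stays bounded if and only if $k=O\bigl((N/d)^{1-2^{-t-1}}\bigr)$.
\end{theorem}

The proof is in Appendix~\ref{s:thr}. The threshold is $(N/d)^{1/2}$ for
averaging, $(N/d)^{3/4}$ for one step and $(N/d)^{7/8}$ for two steps.
Agreement with $\hat\theta$ on the scale $N^{-1/2}$, which is the scale of
confidence intervals, has a different threshold.

\begin{corollary}
Assume the conditions of Theorem~\ref{t:thr}.
\begin{enumerate}
\item[(i)] If $k\to\infty$, then
$\sqrt N\|\theta^{(1)}-\hat\theta\|\xrightarrow{P}0$ if and only if
$k=o(N^{3/4}/d)$.
\item[(ii)] If $d$ and the law of $(x,y)$ are fixed, then
$\sqrt N(\theta^{(1)}-\theta_0)\xrightarrow{d}\mathbf N(0,\Sigma)$ if and only
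if $k=o(N^{3/4})$. If $k/N^{3/4}\to a\in(0,\infty)$, the limit is
$\mathbf N(a^2q(b),\Sigma)$, and $q(b)\ne0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $\omega\to0$. By \eqref{e:fine} and Theorem~\ref{t:thr},
$\|\theta^{(1)}-\hat\theta\|/\|r_1\|\xrightarrow{P}1$, and $\sqrt N\|r_1\|$ has
exact order $k^2d^2N^{-3/2}$. In (ii) we have $r_1=q(b)/n^2\neq0$, so
\eqref{e:exp} gives
\[
\sqrt N(\theta^{(1)}-\theta_0)=\sqrt N(\hat\theta-\theta_0)
+k^2N^{-3/2}\{q(b)+o_P(1)\}+o_P(1).
\]
The first term on the right converges in law to $\mathbf N(0,\Sigma)$.
\end{proof}

Huang and Huo remark that the average may be replaced by any
$\sqrt N$-consistent starting point. In fixed dimension, it is classical that
the rate $o_P(N^{-1/4})$ is enough. The next theorem gives the exact
requirement for every consistent starting point, however it depends on the data.

\begin{theorem}\label{t:any}
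Suppose that Assumptions~\ref{a:par}, \ref{a:des} and \ref{a:log} hold and that
$d/N\to0$. Let $\tilde\theta\in\Theta$ be any statistic with
$\|\tilde\theta-\theta_0\|\xrightarrow{P}0$. Then
\[
\|\Nw(\tilde\theta)-\hat\theta\|=o_P\bigl((d/N)^{1/2}\bigr)
\quad\text{if and only if}\quad
\|\tilde\theta-\theta_0\|=o_P\bigl((d/N)^{1/4}\bigr).
\]
\end{theorem}

This is also proved in Appendix~\ref{s:thr}.

\subsection{Comparison with the Centralized Estimator}
Now let $x\sim\mathbf N(0,I)$ in the logistic model, and put
$\gamma=\|\theta_0\|>0$. With $z\sim\mathbf N(0,\gamma^2)$, define the positive
numbers
\[
a_0=\E\sigma'(z),\quad a_2=\E z^2\sigma'(z),\quad
\beta=\frac{-\E z\sigma''(z)}{2a_0a_2},\quad
\mu=\frac{-\E z^3\sigma''(z)}{2a_2},
\]
\[
c_*=\Bigl\{\frac{2}{\mu\beta^2}\Bigl(\beta+\frac1{\gamma^2a_0}\Bigr)\Bigr\}^{1/2}.
\]
They depend on $\gamma$ only. Write
$\mathcal D(\gamma)=\E\|\theta^{(1)}-\theta_0\|^2-\E\|\hat\theta-\theta_0\|^2$.

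\begin{theorem}\label{t:beat}
In this Gaussian logistic model, suppose that Assumption~\ref{a:par} holds,
that $\gamma$ is fixed, and that $k\to\infty$, $\kappa\to0$ and $N=O(d^2)$. Then
\begin{equation}\label{e:beat}
\mathcal D(\gamma)=\gamma^2\mu^2\beta^4\kappa^2
\Bigl(\kappa^2-c_*^2\frac dN\Bigr)+o\Bigl(\kappa^4+\kappa^2\frac dN\Bigr).
\end{equation}
Hence $\mathcal D(\gamma)$ is eventually negative if
$\limsup k\sqrt{d/N}<c_*$, and eventually positive if
$\liminf k\sqrt{d/N}>c_*$.

The condition $N=O(d^2)$ may be replaced by $d\to\infty$ if both sides of
\eqref{e:beat} are integrated over $\gamma$ against a fixed $C^1$ density with
compact support in $(0,D-1)$.
\end{theorem}

The proof is in Appendix~\ref{s:beat}. The local estimators are too long, the
Newton step overcorrects, and the net effect is a slight shrinkage of
$\hat\theta$. Shrinkage helps until its own bias dominates. The gain is of
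lower order than $d/N$, so it is consistent with Theorem~\ref{t:thr}.

\subsection{When the Dimension Is Proportional to the Local Sample Size}
We stay in the Gaussian logistic model, but now take $\Theta=\R^d$. Let
$Y=(2y-1)x^\top\theta_0$, and let $G\sim\mathbf N(0,1)$ be independent of $Y$.
Suppose that $d/n\to\bar\kappa$. Cand\`es and Sur \cite{CaS} show that a local
maximum likelihood estimator exists with probability tending to one if
\[
\bar\kappa<h(\gamma):=\min_{a\in\R}\E(G-aY)_+^2,
\]
and with probability tending to zero if $\bar\kappa>h(\gamma)$. The Newton step
fails strictly before this threshold.

\begin{theorem}\label{t:rev}
For every $\gamma>0$ there is $\kappa_1\in(0,h(\gamma))$ with the following
property. For each $\bar\kappa\in(\kappa_1,h(\gamma))$ there are constants
$\alpha>1$, $\psi<-\alpha$, $C$ and $k_0$, depending only on $\gamma$ and
$\bar\kappa$, such that for every fixed $k\ge k_0$,
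\[
\|\theta^{(0)}-\alpha\theta_0\|\le\frac C{\sqrt k}
\qquad\text{and}\qquad
\|\theta^{(1)}-\psi\theta_0\|\le C\sqrt{\frac{\log k}k}
\]
with probability tending to one as $n\to\infty$ and $d/n\to\bar\kappa$.
\end{theorem}

The proof is in Appendix~\ref{s:rev}. For large $k$, the classifier given by
$\theta^{(0)}$ agrees with the Bayes classifier on nearly all inputs, and the
one given by $\theta^{(1)}$ disagrees with it on nearly all inputs.

\section{Numerical Examples}\label{s:num}

We run no new simulations. Instead we evaluate \eqref{e:beat} at the setting of
Table~2 in the arXiv version of \cite{HH}. There $N=2^{17}$, $d=100$, and the
coordinates of $x$ and $\theta_0$ are uniform on $(-1,1)$. That design is not
Gaussian, so the comparison is only an illustration.

The signal strength is $\gamma\approx10/3$. Quadrature gives $a_0\approx0.1058$,
$\beta\approx1.612$, $\mu\approx1.124$ and $c_*\approx1.30$. The predicted
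crossing is $c_*\sqrt{N/d}\approx47$. The covariates have variance $1/3$, so we
multiply \eqref{e:beat} by $3$. The following table shows the one-step MSE
minus the centralized MSE, in units of $10^{-3}$.

\begin{center}
\begin{tabular}{|l|r|r|r|r|r|r|}\hline
number of machines & 4 & 8 & 16 & 32 & 64 & 128\\\hline
reported in \cite{HH} & $-0.003$ & $-0.015$ & $-0.062$ & $-0.175$ & $1.80$ & $128.7$\\\hline
leading term of \eqref{e:beat} & $-0.003$ & $-0.013$ & $-0.048$ & $-0.117$ & $0.74$ & $22.4$\\\hline
\end{tabular}
\end{center}

All six signs agree. The magnitudes are close for small $k$. For $k=64$ and
$128$, where $d/n$ is about $0.05$ and $0.1$, the leading term substantially
understates the loss.

\section{Conclusion}\label{s:con}

In logistic regression under our assumptions, with $d=o(n)$, the one-step
estimator attains the centralized MSE exactly when $k=o((N/d)^{3/4})$. In the
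Gaussian setting of Theorem~\ref{t:beat}, the square-root scale has another
meaning: it is where the estimator stops improving on the centralized one.

Several related facts are known for a single machine. Cordeiro and McCullagh
\cite{CM} describe the outward bias of the logistic maximum likelihood
estimator and its correction by shrinkage. Sur and Cand\`es \cite{SC} determine
this bias in the proportional regime, and we use their theorem in
Appendix~\ref{s:rev}. Chardon, Lerasle and Mourtada \cite{CLM} give sharp
finite-sample risk bounds. Robinson \cite{Rob} bounds the distance between
Newton iterates and an exact estimator in fixed dimension. It is also well
known that Newton's method can overshoot in logistic regression \cite{BL}.
Theorem~\ref{t:rev} shows that averaging can produce such a starting point with
probability tending to one.

Our lower bounds do not exclude better two-round protocols, such as ones that
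correct the local bias before averaging. Theorem~\ref{t:any} states what such a
correction must achieve if a Newton step is to follow. We have not treated
growing signal strength, and Theorems~\ref{t:beat} and \ref{t:rev} are proved
for Gaussian designs only.

\appendix

\section*{Appendix Overview}
Appendix~\ref{s:conc} collects concentration bounds. Appendix~\ref{s:loc}
expands a single M-estimator and then the average. Appendices
\ref{s:exp}--\ref{s:rev} prove the theorems in order.
Assumptions~\ref{a:par}--\ref{a:loss} are in force through
Appendix~\ref{s:beat}. Moment bounds hold for every fixed $p\ge2$, and we
multiply them using H\"older's inequality.

\section{Bounds on Gradient and Hessian}\label{s:conc}

Here and in Lemma~\ref{l:loc}, $M$ and $\hat\theta$ refer to a generic sample
$(x_j,y_j)_{j\le\nu}$. We assume that $\eps=d/\nu$ is below a sufficiently small
constant. Put
\[
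\delta=\sqrt{\eps\log(1/\eps)},\qquad
S=\Bigl\|\frac1\nu\sum_jx_jx_j^\top\Bigr\|,\qquad
\eta=\sup_{\theta\in\Theta}\|\ddot M(\theta)-\ddot M_0(\theta)\|.
\]

We use the following standard facts. Let the pairs $(w_j,x_j)$ be i.i.d., with
$0\le w_j\le K$. For every $m\ge1$ and $a\ge0$, each of the bounds
\begin{align}
\Bigl\|\frac1m\sum_{j\le m}w_jx_jx_j^\top-\E w_1x_1x_1^\top\Bigr\|
 &\le C\Bigl(\sqrt{\frac{d+a}m}+\frac{d+a}m\Bigr),\label{e:cov}\\
\|\dot M(\theta_0)\|&\le C\sqrt{(d+a)/\nu}\label{e:grad}
\end{align}
holds with probability at least $1-2e^{-a}$. The first is
\cite[Theorem~5.39 and Remark~5.40]{Ver}. The second is Hoeffding's inequality
for sub-Gaussian variables, applied on a $1/2$-net of the sphere. In
particular, $\|S\|_p\le C$, and $S\le C_1$ with probability at least
$1-2e^{-\nu}$ for a constant $C_1$.

For i.i.d.\ vectors $W_j$ in a Euclidean space, symmetrization and the
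Kahane--Khintchine inequality \cite{LT} give the dimension-free bound
\begin{equation}\label{e:mz}
\Bigl\|\frac1m\sum_{j\le m}W_j-\E W_1\Bigr\|_p\le Cm^{-1/2}\|W_1\|_p .
\end{equation}
For real numbers $c_j$ and a real random variable $V$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{e:cs}
\Bigl\|\frac1\nu\sum_jc_jx_j\Bigr\|\le\sqrt S\Bigl(\frac1\nu\sum_jc_j^2\Bigr)^{1/2},
\qquad \|\E[Vx]\|\le\|V\|_2 .
\end{equation}
Assumption~\ref{a:des} gives $\|x\|_p\le C\sqrt d$, and
$\|x^\top W\|_p\le C\|W\|_p$ whenever $W$ is independent of $x$. It also shows
that the second, third and fourth derivatives of $M_0$ are bounded by $C$ as
multilinear forms. In particular,
\begin{equation}\label{e:qlip}
\|q(v)-q(w)\|\le C\|v-w\|(\|v\|+\|w\|).
\end{equation}
Finally, $\|\Sigma\|\le C$, and $\|b\|\le Cd$ by \eqref{e:cs}.

\begin{lemma}\label{l:hess}
For $\delta^2\le s\le1$, we have $\Pr(\eta>C\sqrt s)\le6e^{-\nu s}$. Moreover,
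$\|\eta\|_p\le C\delta$.
\end{lemma}

\begin{proof}
There are at most $(e/s)^{\nu s}$ index sets $I$ with $|I|\le\nu s$. Apply
\eqref{e:cov} to each of them, with $w_j=1$ and $a=2\nu s\log(e/s)$. With
probability at least $1-2e^{-\nu s}$, all of them satisfy
\begin{equation}\label{e:sub}
\frac1\nu\Bigl\|\sum_{j\in I}x_jx_j^\top\Bigr\|\le Cs\log(e/s)\le C\sqrt s .
\end{equation}
Take a net of $\Theta$ with radius $s^2/\sqrt{C_1}$ and at most $(C/s^2)^d$
points. Since $s\ge\delta^2\ge\eps$, its size is at most $e^{C_2\nu s}$. Apply
\eqref{e:cov} with $a=(C_2+1)\nu s$ at each net point. With probability at
least $1-2e^{-\nu s}$, we have $\|\ddot M-\ddot M_0\|\le C\sqrt s$ on the net.

Suppose that both events hold and that $S\le C_1$. Given $\theta\in\Theta$, let
$\theta'$ be a nearest net point and put
$I=\{j:|x_j^\top(\theta-\theta')|>s\}$. Then
$|I|s^2\le\nu S\|\theta-\theta'\|^2\le\nu s^4$, so \eqref{e:sub} applies to
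$I$. Between $\theta'$ and $\theta$, the weight $\ell''$ of observation $j$
changes by at most $K$ if $j\in I$, and by at most $Ks$ otherwise. Hence
$\|\ddot M(\theta)-\ddot M(\theta')\|\le C\sqrt s$. Since $\ddot M_0$ is
Lipschitz, the tail bound follows.

For the moment bound, integrate the tail up to $s=1$. On the remaining event,
which has probability at most $6e^{-\nu}$, use $\eta\le K(S+1)$.
\end{proof}

Define the good event
\[
\Ev=\{\eta\le\lambda/2,\ \|\dot M(\theta_0)\|\le\lambda/4,\ S\le C_1\}.
\]
The preceding bounds give $\Pr(\Ev^c)\le Ce^{-c\nu}$. On $\Ev$, the function $M$
is $\lambda/2$-strongly convex on $\Theta$. Therefore
\begin{equation}\label{e:int}
\|\hat\theta-\theta_0\|\le\frac2\lambda\|\dot M(\theta_0)\|\le\frac12,
\qquad\text{and so}\qquad \dot M(\hat\theta)=0 .
\end{equation}
If $\|W\|_{2p}$ is bounded by a power of $\nu$, then
$\|W1_{\Ev^c}\|_p\le Ce^{-c\nu}$. This is smaller than any fixed power of
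$1/\nu\le\eps$. Thus it suffices to bound such variables on $\Ev$.

\section{Error of the Local M-estimators and of Their Average}\label{s:loc}

For the generic sample, put
\[
\Delta=\hat\theta-\theta_0,\qquad Z=-A^{-1}\dot M(\theta_0),\qquad Q=\Delta-Z .
\]
Then $\E Z=0$ and $\E ZZ^\top=\Sigma/\nu$. Let $\hat\theta^-$ be the estimator
computed without the first observation, and put
$\Delta^-=\hat\theta^--\theta_0$.

\begin{lemma}\label{l:loc}
The following bounds hold.
\begin{enumerate}
\item[(i)] $\|\Delta\|_p\le C\sqrt\eps$ and
$\|\hat\theta-\hat\theta^-\|_p\le C\sqrt d/\nu$.
\item[(ii)] $\|x_1^\top\Delta\|_p+\|x_1^\top\Delta^-\|_p\le C\sqrt\eps$.
\item[(iii)] $\|Q\|_p\le C\eps$.
\item[(iv)] $\|\E Q-b/\nu\|=\|\E\Delta-b/\nu\|\le C\eps\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pointwise identities below are stated on the intersection of the good events
for the full and the reduced samples. Its complement is negligible, as noted
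above.

(i) The first bound follows from \eqref{e:int} and \eqref{e:grad}. The two
stationarity equations give $\dot M(\hat\theta)=0$ and
$\dot M(\hat\theta^-)=\nu^{-1}\ell'(y_1,x_1^\top\hat\theta^-)x_1$. Hence
\begin{equation}\label{e:loo}
\hat\theta^--\hat\theta=\frac1\nu\,\ell'(y_1,x_1^\top\hat\theta^-)\,\bar A^{-1}x_1,
\qquad
\bar A=\int_0^1\ddot M\bigl(\hat\theta+\rho(\hat\theta^--\hat\theta)\bigr)d\rho .
\end{equation}
Since $\bar A\succeq\lambda I/2$, the second bound follows. We also have
\begin{equation}\label{e:abar}
\|\bar A^{-1}-A^{-1}\|\le C(\eta+\|\Delta\|+\|\Delta^-\|),
\end{equation}
and the right side has $L^p$ norm at most $C\delta$.

(ii) Independence gives $\|x_1^\top\Delta^-\|_p\le C\sqrt\eps$. Part (i) gives
$\|x_1^\top(\hat\theta-\hat\theta^-)\|_p\le C\eps$.

(iii) Expanding each $\ell'$ around $x_j^\top\theta_0$ yields
\[
0=\dot M(\theta_0)+\ddot M(\theta_0)\Delta+\frac1\nu\sum_jc_jx_j,
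\qquad |c_j|\le K(x_j^\top\Delta)^2 .
\]
By \eqref{e:cs},
\[
\|AQ\|\le\|\ddot M(\theta_0)-A\|\,\|\Delta\|
+C\Bigl(\frac1\nu\sum_j(x_j^\top\Delta)^4\Bigr)^{1/2}.
\]
The first term has $L^p$ norm $O(\eps)$ by \eqref{e:cov} and (i). So does the
second, by (ii) and exchangeability.

(iv) We evaluate $\E\dot M_0(\hat\theta^-)$ in two ways. By independence, it
equals $\E[\ell'(y_1,x_1^\top\hat\theta^-)x_1]$. By exchangeability and
\eqref{e:int}, the vector
$\E[\ell'(y_1,x_1^\top\hat\theta)x_1]=\E\dot M(\hat\theta)$ has norm
$O(e^{-c\nu})$. Thus
\[
\E\dot M_0(\hat\theta^-)=\E[Wx_1]+O(e^{-c\nu}),\qquad
W=\ell'(y_1,x_1^\top\hat\theta^-)-\ell'(y_1,x_1^\top\hat\theta).
\]
By \eqref{e:loo}, there is a real $\zeta$ between $x_1^\top\hat\theta$ and
$x_1^\top\hat\theta^-$ such that
\[
W=\frac1\nu\,\ell''(y_1,\zeta)\,\ell'(y_1,x_1^\top\hat\theta^-)\,
x_1^\top\bar A^{-1}x_1 .
\]
Replace $\zeta$ and $x_1^\top\hat\theta^-$ by $x_1^\top\theta_0$, and replace
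$\bar A$ by $A$. By (ii) and \eqref{e:abar}, this changes $W$ by
$O(\eps\delta)$ in $L^2$. The second inequality of \eqref{e:cs} now gives
\begin{equation}\label{e:way1}
\E\dot M_0(\hat\theta^-)=\frac1\nu\E[\ell'\ell''(x^\top A^{-1}x)x]+O(\eps\delta).
\end{equation}

On the other hand, $\dot M_0(\theta_0+v)=Av+Aq(v)+O(\|v\|^3)$. Parts (i) and
(iii) give $\|\Delta^--Z\|_2\le C\eps$. With \eqref{e:qlip}, we obtain
\begin{equation}\label{e:way2}
\E\dot M_0(\hat\theta^-)=A\E\Delta^-+A\E q(Z)+O(\eps^{3/2}),
\qquad A\E q(Z)=\frac1{2\nu}\E[\ell'''(x^\top\Sigma x)x].
\end{equation}
Comparing \eqref{e:way1} with \eqref{e:way2} gives
$\E\Delta^-=b/\nu+O(\eps\delta)$. This is the bias at sample size $\nu-1$.
Apply it with $\nu+1$ in place of $\nu$, and use
$\|b/\nu-b/(\nu+1)\|\le C\eps^2$.
\end{proof}

From now on, $M,\hat\theta,\Delta,Z,Q,\eta,\Ev,\eps,\delta$ refer to the pooled
sample, so that $\eps=d/N=\kappa/k$. Put $e_t=\theta^{(t)}-\hat\theta$.

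\begin{lemma}\label{l:avg}
For sufficiently small $\kappa$ and every $j\le N$,
\[
\|e_0-r_0\|_p\le C\kappa\omega,\qquad \|x_j^\top(e_0-r_0)\|_p\le C\kappa\omega .
\]
\end{lemma}

\begin{proof}
Write $\theta_i-\theta_0=Z_i+Q_i$ as above. The linear terms cancel exactly,
because $Z=k^{-1}\sum_iZ_i$. Therefore
\[
e_0-r_0=\frac1k\sum_i(Q_i-\E Q_i)+(\E Q_1-b/n)-Q .
\]
By \eqref{e:mz} and Lemma~\ref{l:loc}, the three terms have $L^p$ norms at most
$C\kappa/\sqrt k$, $C\kappa\sqrt{\kappa\log(1/\kappa)}$ and $C\kappa/k$. This
proves the first bound.

Let $e_0^-$ be the value of $e_0$ when observation $j$ is deleted from its
machine and from the pooled sample. It is independent of $x_j$, and
Lemma~\ref{l:loc}(i) gives $\|e_0-e_0^-\|_p\le C\sqrt d/N$. Hence
\[
\|x_j^\top(e_0-r_0)\|_p\le C\|e_0^--r_0\|_p+Cd/N\le C\kappa\omega .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{t:exp}}\label{s:exp}

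We first describe the Newton map at all starting points simultaneously.

\begin{lemma}\label{l:newton}
There is a random variable $\xi\ge0$ with $\|\xi\|_p\le C\delta^{3/2}$ such that
\[
\|\Nw(\theta)-\hat\theta-q(\theta-\hat\theta)\|\le C\|\theta-\hat\theta\|^3+\xi
\qquad\text{for all }\theta\in\Theta .
\]
In particular, $\|\xi\|_p=o(\sqrt\eps)$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Put $e=\theta-\hat\theta$. On $\Ev$, the unprojected update minus $\hat\theta$
equals
\[
\tilde e=\ddot M(\theta)^{-1}\int_0^1
\bigl[\ddot M(\hat\theta+e)-\ddot M(\hat\theta+\rho e)\bigr]e\,d\rho .
\]
Replacing $\ddot M$ by $\ddot M_0$ changes the integral by at most
$2\eta\|e\|$. The new integral is $Aq(e)+O((\|\Delta\|+\|e\|)\|e\|^2)$, because
the fourth derivative of $M_0$ is bounded. Also,
\begin{equation}\label{e:inv}
\|\ddot M(\theta)^{-1}\|\le2/\lambda,\qquad
\|\ddot M(\theta)^{-1}-A^{-1}\|\le C(\eta+\|\Delta\|+\|e\|).
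\end{equation}
Let $\xi_0=(\eta+\|\Delta\|)^{3/2}$. Since $\|e\|\le2D$, Young's inequality gives
\[
\|\tilde e-q(e)\|\le C\|e\|^3+C(\eta+\|\Delta\|)\|e\|\le C(\|e\|^3+\xi_0).
\]
By \eqref{e:int}, the projection can be active on $\Ev$ only if
$\|\tilde e\|>1/2$. By the last display, this forces $\|e\|^3+\xi_0\ge c$. The
left side of the claimed inequality is always bounded by a constant. Hence the
claim holds in all cases with $\xi=C(\xi_0+1_{\Ev^c})$. The moment bound follows
from Lemmas~\ref{l:hess} and \ref{l:loc}.
\end{proof}

\begin{proof}[Proof of \eqref{e:exp} and \eqref{e:mse}]
The bound on $\|r_t\|$ follows from $\|b\|\le Cd$ and \eqref{e:qlip}. Put
$u_t=\kappa^{2^t}+\sqrt\eps$. We show by induction on $t$ that
$\|e_t-r_t\|_p=o(u_t)$ for every $p$. For $t=0$ this follows from
Lemma~\ref{l:avg}, since $\kappa/\sqrt k=\sqrt\kappa\sqrt\eps$. If it holds for
$t$, then Lemma~\ref{l:newton} and \eqref{e:qlip} give
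\[
\|e_{t+1}-r_{t+1}\|_p=o(u_t^2)+O(u_t^3)+o(\sqrt\eps)=o(u_{t+1}).
\]
This proves \eqref{e:exp}. Together with $\|Q\|_2\le C\eps$, it shows that
$\theta^{(t)}-\theta_0$ differs from $Z+r_t$ by $o(u_t)$ in $L^2$. Finally,
$\E\|Z+r_t\|^2=\Tr\Sigma/N+\|r_t\|^2=O(u_t^2)$, which gives \eqref{e:mse}.
\end{proof}

\begin{proof}[Proof of \eqref{e:fine}]
The variable $\xi$ can exceed $\kappa^2$, so we expand observation by
observation. Let $\tilde e_1$ be the unprojected version of $e_1$. On $\Ev$ we
have $\dot M(\hat\theta)=0$, and a scalar Taylor expansion of each $\ell'$
around $x_j^\top\theta^{(0)}$ gives
\[
\tilde e_1=\ddot M(\theta^{(0)})^{-1}\frac1N\sum_jc_jx_j,\qquad
c_j=\tfrac12\ell'''(y_j,\zeta_j)(x_j^\top e_0)^2 .
\]
Here $\zeta_j$ lies between $x_j^\top\hat\theta$ and $x_j^\top\theta^{(0)}$. Put
$c_j^*=\frac12\ell'''(y_j,x_j^\top\theta_0)(x_j^\top r_0)^2$. By
Lemmas~\ref{l:loc}(ii) and \ref{l:avg},
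\[
\|x_j^\top e_0\|_p\le C\kappa,\qquad
\|\zeta_j-x_j^\top\theta_0\|_p\le C(\sqrt\eps+\kappa)\le C\omega,\qquad
\|c_j-c_j^*\|_p\le C\kappa^2\omega .
\]
By \eqref{e:cs}, replacing $c_j$ by $c_j^*$ changes $N^{-1}\sum_jc_jx_j$ by
$O(\kappa^2\omega)$ in $L^p$. The vectors $c_j^*x_j$ are i.i.d.\ with mean
$Ar_1$. By \eqref{e:mz}, their average is within
$C\kappa^2\sqrt\eps\le C\kappa^2\omega$ of that mean in $L^p$. By
\eqref{e:inv}, on $\Ev$ the inverse Hessian is bounded and is within
$C(\delta+\kappa)\le C\omega$ of $A^{-1}$ in $L^p$. Hence
\[
\|(\tilde e_1-r_1)1_\Ev\|_p\le C\kappa^2\omega .
\]
On $\Ev$, the projection moves the update by at most
$\|\tilde e_1\|1\{\|\tilde e_1\|>1/2\}\le2\|\tilde e_1\|^2$, which is
$O(\kappa^4)$ in $L^p$. The event $\Ev^c$ contributes $O(e^{-cN})$, because
$e_1$ is bounded.
\end{proof}

\section{Proofs of Theorems~\ref{t:thr} and \ref{t:any}}\label{s:thr}

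Both lower bounds come from the following lemma.

\begin{lemma}\label{l:sign}
Under Assumptions~\ref{a:par}, \ref{a:des} and \ref{a:log}, we have
$\|b\|\ge cd$, and $\|q(v)\|\ge c\|v\|^2$ for every $v\in\R^d$.
\end{lemma}

\begin{proof}
Put $z=x^\top\theta_0$ and $J=\E[-z\sigma''(z)xx^\top]$. The weight
\[
-z\sigma''(z)=z\tanh(z/2)\,\sigma'(z)
\]
is nonnegative everywhere, and it is at least $c_Rz^2$ on $[-R,R]$ for some
$c_R>0$. For a unit vector $u$,
\[
u^\top Ju\ge c_R\bigl(\tau-R^{-2}\E[z^4(u^\top x)^2]\bigr).
\]
A large constant $R$ gives $J\succeq cI$.

In the logistic model, $\E[\ell'\mid x]=0$, $\ell''=\sigma'(z)$,
$\ell'''=\sigma''(z)$ and $\Sigma=A^{-1}$. Multiplying \eqref{e:bq} by
$\theta_0^\top A$ therefore gives
\begin{equation}\label{e:sign}
\theta_0^\top Ab=\tfrac12\Tr(JA^{-1}),\qquad
\theta_0^\top Aq(v)=-\tfrac12v^\top Jv .
\end{equation}
Since $A\preceq I/4$ and $\|A\theta_0\|\le D/4$, both claims follow.
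\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:thr}]
Lemma~\ref{l:sign} and induction give $\|r_t\|\ge c\kappa^{2^t}$. We have
$4d\le\Tr\Sigma\le d/\lambda$, so Lemma~\ref{l:loc}(iii) gives
$\E\|\hat\theta-\theta_0\|^2=(1+o(1))\Tr\Sigma/N$. By \eqref{e:mse}, the ratio
of the two errors is
\[
(1+o(1))\Bigl(1+\frac{N\|r_t\|^2}{\Tr\Sigma}\Bigr).
\]
The fraction lies between two constant multiples of
\[
\frac Nd\Bigl(\frac{kd}N\Bigr)^{2^{t+1}}
=\Bigl(\frac k{(N/d)^{1-2^{-t-1}}}\Bigr)^{2^{t+1}} .
\]
Both equivalences follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:any}]
Put $e=\tilde\theta-\hat\theta$, so that $\|e\|\xrightarrow{P}0$. By
Lemmas~\ref{l:newton} and \ref{l:sign}, with probability tending to one,
\[
c\|e\|^2-\xi\le\|\Nw(\tilde\theta)-\hat\theta\|\le C\|e\|^2+\xi .
\]
Since $\xi=o_P(\eps^{1/2})$, the middle term is $o_P(\eps^{1/2})$ exactly when
$\|e\|=o_P(\eps^{1/4})$. It remains to note that
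$\|\hat\theta-\theta_0\|=O_P(\eps^{1/2})=o_P(\eps^{1/4})$.
\end{proof}

\section{Proof of Theorem~\ref{t:beat}}\label{s:beat}

In both parts of the theorem, $d\to\infty$ and $\omega\to0$. All error terms
below are uniform for $\gamma$ in a compact subset of $(0,D-1]$.

The matrix $A$ has eigenvalue $a_2/\gamma^2$ along $\theta_0$ and eigenvalue
$a_0$ on $\theta_0^\perp$. The corresponding eigenvalues of $J$ are
$-\E z^3\sigma''(z)/\gamma^2$ and $-\E z\sigma''(z)$. By symmetry, $b$ and
$q(\theta_0)$ are multiples of $\theta_0$. Thus \eqref{e:sign} gives
\[
b=(\beta d+O(1))\theta_0,\qquad q(\theta_0)=-\mu\theta_0,\qquad
r_1=-(1+o(1))\chi\theta_0,
\]
where $\chi=\mu\beta^2\kappa^2$. Since $\theta^{(1)}-\theta_0=e_1+Z+Q$,
\begin{equation}\label{e:dec}
\mathcal D(\gamma)=\E\|e_1\|^2+2\E e_1^\top Q+2\E e_1^\top Z .
\end{equation}
By \eqref{e:fine}, $\|e_1-r_1\|_2=o(\kappa^2)$. Together with parts (iii) and
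(iv) of Lemma~\ref{l:loc}, this gives
\[
\E\|e_1\|^2=\gamma^2\chi^2+o(\kappa^4),\qquad
\E e_1^\top Q=-\chi\beta\gamma^2\eps+o(\kappa^2\eps).
\]

The Cauchy--Schwarz inequality is too weak for the last term of \eqref{e:dec},
so we differentiate the likelihood. Let $g(\theta)$ be the expectation of the
statistic $e_1$ when the true parameter is $\theta$. This statistic is bounded,
and the gradient of the likelihood $e^{-NM(\theta)}$ has norm at most
$\sum_j\|x_j\|$. Hence $g$ is $C^1$. The score at $\theta_0$ is
$-N\dot M(\theta_0)=NAZ$, so the Jacobian of $g$ is
\begin{equation}\label{e:score}
\dot g(\theta_0)=N\,\E[e_1Z^\top]A .
\end{equation}

Applying an orthogonal map to all covariates applies the same map to $e_1$.
Therefore $g(\theta)=f(\|\theta\|)\theta/\|\theta\|$ for a scalar function $f$,
and \eqref{e:fine} gives $f(\gamma)=-\chi\gamma+o(\kappa^2)$. The Jacobian has
eigenvalue $f'(\gamma)$ along $\theta_0$ and eigenvalue $f(\gamma)/\gamma$ on
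$\theta_0^\perp$. It follows that
\[
\E e_1^\top Z=\frac1N\Tr\bigl(\dot g(\theta_0)A^{-1}\bigr)
=\frac{(d-1)f(\gamma)}{N\gamma a_0}+\frac{\gamma^2f'(\gamma)}{Na_2}.
\]
Substituting in \eqref{e:dec},
\[
\mathcal D(\gamma)=\gamma^2\chi^2-2\chi\eps\Bigl(\beta\gamma^2+\frac1{a_0}\Bigr)
+\frac{2\gamma^2f'(\gamma)}{Na_2}+o(\kappa^4+\kappa^2\eps).
\]
The first two terms equal the leading term of \eqref{e:beat}. It remains to
bound the third.

Let $u=\theta_0/\gamma$. Since $\E Z=0$, \eqref{e:score} gives
\[
|f'(\gamma)|/N\le\|e_1-r_1\|_2\,\|u^\top AZ\|_2=o(\kappa^2N^{-1/2}).
\]
This is $o(\kappa^2\eps)$ when $N=O(d^2)$, which proves \eqref{e:beat}. The sign
statements follow from $\kappa^2-c_*^2\eps=\eps(k^2d/N-c_*^2)$.

For a density $\pi$ as in the theorem, integration by parts gives instead
\[
\frac2N\int\frac{\pi\gamma^2}{a_2}f'\,d\gamma
=-\frac2N\int\Bigl(\frac{\pi\gamma^2}{a_2}\Bigr)'f\,d\gamma=O(\kappa^2/N).
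\]
This is $o(\kappa^2\eps)$ whenever $d\to\infty$. \qed

\section{Proof of Theorem~\ref{t:rev}}\label{s:rev}

We use the following theorem of Sur and Cand\`es \cite[Theorem~2]{SC}, in the
rotation-invariant form given in \cite{ZSC}. Solvability of its equations
throughout the stated range is proved in \cite{BK}. We write the equations in
terms of $Y$, whose density is $2\sigma$ times the $\mathbf N(0,\gamma^2)$
density.

\begin{lemma}[\cite{SC,ZSC,BK}]\label{l:sc}
In the Gaussian logistic model with fixed $\gamma>0$, let
$d/n\to\bar\kappa\in(0,h(\gamma))$. Write the maximum likelihood estimator from
$n$ observations as $\alpha_n\theta_0+w_n$, with $w_n\perp\theta_0$. Then
$\alpha_n\xrightarrow{P}\alpha$ and $\|w_n\|\xrightarrow{P}s$, where $\alpha$,
$s>0$ and some $\Lambda>0$ satisfy
\[
\E V^2=\bar\kappa s^2,\qquad \E YV=0,\qquad \E\phi'(sG-\alpha Y)=\bar\kappa .
\]
Here $V=\phi(sG-\alpha Y)$, and $\phi$ is defined by
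$\phi(w)=\Lambda\sigma(w-\phi(w))$.
\end{lemma}

\begin{lemma}\label{l:alpha}
For fixed $\gamma>0$, we have $\alpha\to\infty$ as
$\bar\kappa\uparrow h(\gamma)$.
\end{lemma}

\begin{proof}
Gaussian integration by parts turns the third equation into
$\E GV=\bar\kappa s$. Hence $U=V/\|V\|_2$ satisfies
\[
U\ge0,\qquad \E U^2=1,\qquad \E YU=0,\qquad \E GU=\sqrt{\bar\kappa}.
\]
The function $a\mapsto\E(G-aY)_+^2$ is convex and coercive. Its derivative at
zero is $-2\,\E Y\,\E G_+<0$, so it has a minimizer $a_*>0$. Put
$U_*=(G-a_*Y)_+/\sqrt{h(\gamma)}$. Then $\E U_*^2=1$, and
\[
\E UU_*\ge\frac{\E[U(G-a_*Y)]}{\sqrt{h(\gamma)}}
=\sqrt{\bar\kappa/h(\gamma)}\to1 .
\]
Thus $U\to U_*$ in $L^2$. Regard $U$ and $U_*$ as functions of the value
$(v,g)$ of $(Y,G)$. This pair has a positive continuous density, so the
convergence also holds in $L^2_{\rm loc}(\R^2)$.

Each $U$ satisfies $s\,\partial_vU+\alpha\,\partial_gU=0$. Let
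$(\bar\alpha,\bar s)$ be a limit point of the unit vectors
$(\alpha,s)/\sqrt{\alpha^2+s^2}$. Passing to the limit in the sense of
distributions gives $\bar s\,\partial_vU_*+\bar\alpha\,\partial_gU_*=0$, that
is, $\bar\alpha=a_*\bar s$. Hence $\alpha/s\to a_*>0$.

It remains to show that $s\to\infty$. Differentiating the equation for $\phi$
and using $\sigma'\le\sigma$ gives $0\le\phi'\le\phi$. Consequently
$U(v,g+1)\le e^sU(v,g)$. If $s$ were bounded along a subsequence, we would
obtain $U_*(v,g+1)\le CU_*(v,g)$ almost everywhere. This is false on the strip
$-1<g-a_*v<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rev}]
By symmetry, the population Newton map
$\theta\mapsto\theta-\ddot M_0(\theta)^{-1}\dot M_0(\theta)$ sends
$\alpha\theta_0$ to $\psi\theta_0$, where
\[
\psi=\alpha-\frac{\E[z\{\sigma(\alpha z)-\sigma(z)\}]}{\E[z^2\sigma'(\alpha z)]},
\qquad z\sim\mathbf N(0,\gamma^2).
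\]
The numerator is positive and increasing for $\alpha>1$. The denominator is at
most $\alpha^{-3}(2\pi\gamma^2)^{-1/2}\int w^2\sigma'(w)\,dw$. Thus
$\psi\le\alpha-c\alpha^3$ for $\alpha\ge2$, with $c$ depending only on $\gamma$.
By Lemma~\ref{l:alpha}, we can choose $\kappa_1$ so that $\alpha\ge2$ and
$\psi<-\alpha$ for all $\bar\kappa\in(\kappa_1,h(\gamma))$. Fix such a
$\bar\kappa$. From here on, constants depend on $\gamma$ and $\bar\kappa$.

For fixed $k$, all local estimators exist with probability tending to one.
Their components orthogonal to $\theta_0$ are independent and rotationally
invariant, and their norms tend to $s$. Their pairwise inner products therefore
tend to zero in probability. Lemma~\ref{l:sc} now gives
$\|\theta^{(0)}-\alpha\theta_0\|\xrightarrow{P}s/\sqrt k$, which proves the
first bound.

Apply Lemma~\ref{l:hess} and \eqref{e:grad} to the pooled sample, on the ball
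of radius $D=\alpha\gamma+1$. Here $\eps\to\bar\kappa/k$, which is small enough
when $k\ge k_0$. With probability tending to one, this ball contains
$\theta^{(0)}$, and
\[
\eta+\|\dot M(\theta_0)\|\le C\sqrt{(\log k)/k}.
\]
On the ball we also have $\|\dot M-\dot M_0\|\le\|\dot M(\theta_0)\|+2D\eta$.
The maps $\dot M_0$ and $\ddot M_0$ are Lipschitz. Hence $\dot M(\theta^{(0)})$
and $\ddot M(\theta^{(0)})$ are within $C\sqrt{(\log k)/k}$ of
$\dot M_0(\alpha\theta_0)$ and $\ddot M_0(\alpha\theta_0)$, respectively. Since
$\ddot M_0(\alpha\theta_0)\succeq cI$, the second bound follows after enlarging
$k_0$.
\end{proof}

\end{document}
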